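\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\X}{\mathscr{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\Vm}{\overline{V}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Almost sure hyperuniformity]
{Almost sure hyperuniformity of determinantal point sets on the sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Brauchart, Grabner, Kusner, and Ziefle showed that three determinantal
processes on the sphere are hyperuniform in the mean. We study the number
variance of individual samples. For all projection processes of constant
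intensity on $\Sph^d$, $d\geq2$, we give conditions for almost sure
hyperuniformity in each of the three regimes; for independent samples of
isotropic processes these conditions are also necessary. For the spherical
ensemble and for jittered sampling the number variance is almost surely
asymptotic to its mean, uniformly from threshold order up to hemispheres. For
the harmonic ensemble this holds for shrinking caps in that range, whereas for
fixed caps and independent samples the limit points of the ratio fill an
explicit interval.
\end{abstract}
\maketitle

\section{Introduction}

In crystals, and also in some disordered systems such as fermions in their
ground state, the number of particles in a large window fluctuates much less
than it does for independent points. Torquato and Stillinger \cite{TS} called
such systems hyperuniform. The fluctuations can be measured by moving the
window over one configuration, or by fixing the window and resampling the
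configuration. For stationary ergodic processes in Euclidean space the ergodic
theorem identifies the two measurements.

On the sphere they lead to two different notions. Brauchart, Grabner, and
Kusner \cite{BGK} attached to an $N$-point set the variance $V_N(\phi)$ of the
number of its points in a randomly placed cap of radius $\phi$. They defined
hyperuniformity for large caps, for small caps, and at threshold order
$\phi=tN^{-1/d}$. Together with Ziefle \cite{BGKZ} they then treated random
point sets, with $V_N(\phi)$ replaced by its expectation $\Vm_N(\phi)$. In this
sense they proved hyperuniformity in all three regimes for the spherical
ensemble and for jittered sampling. For the harmonic ensemble they obtained the
same result up to a factor $\log t$ at threshold order. These theorems leave
open whether the point sets that one actually draws are hyperuniform in the
sense of \cite{BGK}.

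The mean has since been studied in more detail. Levi, Marzo, and Ortega-Cerd\`a
\cite{LMO} found the asymptotic variance of the spherical and harmonic
ensembles for sets of finite perimeter. We also mention the expected $L^2$
discrepancy \cite{BGM}, the extension to projective spaces \cite{BG}, and the
transfer of variance bounds from smooth statistics to balls \cite{LR}. For
individual samples, the best results known to us are the discrepancy bounds in
\cite{BC,AZ,BMO,BEGLM}. They give hyperuniformity of the samples for large
caps. However, they rest on a union bound over caps and lose a factor $\log N$,
which is too much at and near threshold order. The concentration inequality of
Pemantle and Peres \cite{PP} has the variance term of independent points.
Berman \cite{Ber} proved a much stronger one for Sobolev norms of the spherical
ensemble. The almost sure behaviour of the number variance of random points on
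the circle is studied in \cite{AHM}.

In this paper we pass from the mean to the samples, for every determinantal
projection process of constant intensity on $\Sph^d$, $d\geq2$.
Theorem~\ref{thm:uniform} compares $V_N(\phi)$ with $\Vm_N(\phi)$
simultaneously for all $N^{-1/d}\leq\phi\leq\frac\pi2$.
Theorem~\ref{thm:criteria} gives conditions on the kernel for almost sure
hyperuniformity in each regime. For independent samples of isotropic processes
they are necessary and sufficient. The three theorems of \cite{BGKZ} are then
strengthened as follows: almost surely, and uniformly in the above range,
\begin{equation*}
\frac{V_N(\phi)}{\Vm_N(\phi)}=1+
\begin{cases}
\mathcal O(N^{-\frac1{2d}}\log N)&\text{(spherical ensemble, jittered sampling)},\\
\mathcal O(\phi^{\frac d2}+N^{-\frac14}\log N)&\text{(harmonic ensemble)}
\end{cases}
\end{equation*}
(Sections~\ref{sec:spherical}--\ref{sec:jittered}). The term depending on
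$\phi$ cannot be dropped. For the harmonic ensemble and fixed $\phi$ we
determine the limit law of $V_N(\phi)$ and, for independent samples, all limit
points of the ratio. For hemispheres of $\Sph^2$ they form the interval
$[1,1+\frac{\pi^2}8]$. We also construct an isotropic process which is
hyperuniform in the mean for large and small caps, but whose independent
samples are almost surely not hyperuniform for large caps.

The main tool is a concentration inequality for vector-valued linear statistics
which involves their true covariance (Theorem~\ref{thm:conc}). As in
\cite{Ber}, the squared norm is linearised by averaging over a Gaussian test
function.

We fix $d\geq2$, and write $\sigma$ for the uniform probability measure and
$\dist$ for the geodesic distance on $\Sph^d$. Unless stated otherwise, the
constants in $\mathcal O$, $\lesssim$, and $\asymp$ depend only on $d$.

\section{Point Processes}\label{sec:processes}

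Let $H\subset L^2(\Sph^d,\sigma)$ have the orthonormal basis
$\psi_1,\dots,\psi_N$. The orthogonal projection $P$ onto $H$ has the kernel
$K(\x,\y)=\sum_i\psi_i(\x)\overline{\psi_i(\y)}$. The \emph{projection process}
of $H$ is the determinantal process of $N$ points with joint density
$\frac1{N!}|\det(\psi_i(\x_j))|^2$; see \cite{HKPV}. For a sample $X$ and a
bounded measurable real function $f$ we put
\begin{gather*}
X(f)=\sum_{\x\in X}f(\x),\qquad \widetilde X(f)=X(f)-\E X(f),\\
\delta f(\x,\y)=f(\x)-f(\y),\qquad
\dd\kappa(\x,\y)=\tfrac12|K(\x,\y)|^2\,\dd\sigma(\x)\,\dd\sigma(\y).
\end{gather*}
The measure $\kappa$ is symmetric and has mass $N/2$. The mean of $X(f)$ is
$\int f(\x)K(\x,\x)\,\dd\sigma(\x)$, and its variance is
\begin{equation}\label{eq:var}
\Var X(f)=\int(\delta f)^2\,\dd\kappa=\|(1-P)fP\|_{\mathrm{HS}}^2 .
\end{equation}

We begin with exponential moments. An upper bound of the type
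\eqref{eq:tilt} was obtained by Breuer and Duits \cite{BD}.

\begin{lemma}\label{lem:exp}
Let $h=\sup|\delta f|$ and $v=\Var X(f)$. Then
\begin{gather}
\big|\E e^{iX(f)}\big|\leq\exp\Big(-\int(1-\cos\delta f)\,\dd\kappa\Big),
\label{eq:char}\\
\E e^{X(f)}\,\E e^{-X(f)}\leq\exp\Big(2\int(\cosh\delta f-1)\,\dd\kappa\Big),
\label{eq:cosh}\\
\tfrac12e^{-h}v\leq\log\E e^{\widetilde X(f)}\leq\tfrac12e^{h}v.\label{eq:tilt}
\end{gather}
If $h\leq1$ and $23\leq u\leq v/4$, then
\begin{equation}\label{eq:PZ}
\Prob\big(\widetilde X(f)\geq\tfrac1{16}\sqrt{uv}\big)\geq\tfrac14e^{-u}.
\end{equation}
\end{lemma}

\begin{proof}
By Andr\'eief's identity, $\E e^{zX(f)}=\det A(z)$, where
$A(z)=(\int e^{zf}\psi_j\overline{\psi_k}\,\dd\sigma)_{j,k}$. The matrices
$A(\pm1)$ are positive definite, and $A(-i)=A(i)^*$. Hence for $z\in\{1,i\}$
the eigenvalues of $A(z)A(-z)$ are non-negative, and $x\leq e^{x-1}$ gives
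\begin{equation*}
\det\big(A(z)A(-z)\big)\leq e^{\operatorname{tr}A(z)A(-z)-N}
=\exp\Big(2\int(\cosh(z\,\delta f)-1)\,\dd\kappa\Big).
\end{equation*}
This proves \eqref{eq:char} and \eqref{eq:cosh}.

Let $\Phi(s)=\log\E e^{s\widetilde X(f)}$. Then $\Phi''(s)$ is the variance of
$X(f)$ under the law tilted by $e^{sX(f)}$. That law is the projection process
of the same space $H$ in $L^2(e^{sf}\sigma)$. By \eqref{eq:var}, $\Phi''(s)$ is
the squared Hilbert--Schmidt norm of the map $\psi\mapsto f\psi+H$ from $H$ to
$L^2/H$, where both spaces carry the norms induced by $L^2(e^{sf}\sigma)$. The
weight multiplies squared norms in either space by factors between
$\inf e^{sf}$ and $\sup e^{sf}$. Therefore
$e^{-|s|h}v\leq\Phi''(s)\leq e^{|s|h}v$. Since $\Phi(0)=\Phi'(0)=0$, we obtain
\eqref{eq:tilt}.

Finally, let $s=\sqrt{u/(4v)}\leq\frac14$. By \eqref{eq:tilt} we have
$\Phi(s)\geq u/16$ and $\Phi(2s)\leq u$. The Paley--Zygmund inequality for
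$e^{s\widetilde X(f)}$ shows that
$s\widetilde X(f)\geq u/16-\log2\geq u/32$ with probability at least
$\frac14e^{-u}$.
\end{proof}

\subsection*{A Concentration Inequality}

Let $g$ be a standard Gaussian vector in $\mathbb R^n$, independent of the
process. We need the following form of Herbst's argument (cf.~\cite{AMS}).

\begin{lemma}\label{lem:herbst}
Let $\Psi\geq0$ be locally Lipschitz on $\mathbb R^n$ with
$|\nabla\Psi|^2\leq2a\Psi$ almost everywhere, where $a>0$. Then
\begin{equation*}
\log\E e^{\tau\Psi(g)}\leq\frac{\tau\,\E\Psi(g)}{1-a\tau}
\qquad\text{for }-\infty<\tau<1/a.
\end{equation*}
\end{lemma}

\begin{proof}
The left-hand side $\Phi(\tau)$ is finite, since $\sqrt\Psi$ is
$\sqrt{a/2}$-Lipschitz. The Gaussian logarithmic Sobolev inequality for
$e^{\tau\Psi/2}$ gives $\tau\Phi'-\Phi\leq a\tau^2\Phi'$. Thus
$\Phi(\tau)/\tau-a\Phi(\tau)$ is non-increasing. Its value at $\tau=0$ is
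$\E\Psi(g)$, and the claim follows for both signs of $\tau$.
\end{proof}

\begin{theorem}\label{thm:conc}
Let $X$ be a sample of a projection process, let $F:\Sph^d\to\mathbb R^n$ be
bounded and measurable, and put $D=\widetilde X(F)$,
\begin{equation*}
m=\E|D|^2,\quad\lambda=\max_{|e|=1}\E\langle e,D\rangle^2,\quad
b=\sup|\delta F|,\quad w^2=\E\sup\langle g,\delta F\rangle^2 .
\end{equation*}
Then for $u\geq1$ and $r=\sqrt{u(\lambda+w^2+ub^2)}$ we have
\begin{equation*}
\Prob\big(\big||D|-\sqrt m\big|>23r\big)\leq5e^{-u}.
\end{equation*}
\end{theorem}

\begin{proof}
We may assume $m>0$, and we start with the lower tail. For $s>0$,
\eqref{eq:char} gives
\begin{gather*}
\E e^{-s|D|^2/2}=\E e^{i\sqrt s\langle g,D\rangle}\leq\E e^{-\Psi(g)},\\
\Psi(g)=\int\big(1-\cos(\sqrt s\langle g,\delta F\rangle)\big)\,\dd\kappa .
\end{gather*}
Since $m=\int|\delta F|^2\,\dd\kappa$, we have
\begin{equation*}
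\E\Psi(g)=\int\big(1-e^{-s|\delta F|^2/2}\big)\,\dd\kappa
\geq\frac{sm}2\Big(1-\frac{sb^2}4\Big).
\end{equation*}
For a unit vector $e$, the Cauchy--Schwarz inequality and
$\sin^2\leq2(1-\cos)$ yield
\begin{equation*}
(\partial_e\Psi)^2
=s\Big(\int\sin(\sqrt s\langle g,\delta F\rangle)\,
\langle e,\delta F\rangle\,\dd\kappa\Big)^2\leq2s\lambda\Psi .
\end{equation*}
Lemma~\ref{lem:herbst} with $\tau=-1$ now shows
\begin{equation*}
\log\E e^{-s|D|^2/2}\leq-\frac{sm}2\cdot\frac{1-sb^2/4}{1+s\lambda}
\leq-\frac{sm}2+\frac{s^2m}8(4\lambda+b^2).
\end{equation*}
If $|D|\leq\sqrt m-4r$, then $|D|^2\leq m-4r\sqrt m$. Markov's inequality with
the optimal $s$ therefore gives
\begin{equation}\label{eq:lower}
\Prob\big(|D|\leq\sqrt m-4r\big)
\leq\exp\Big(-\frac{16r^2}{8\lambda+2b^2}\Big)\leq e^{-2u}.
\end{equation}

For the upper tail let $D'$ be an independent copy of $D$, and $Y=D-D'$. Let
$\Sigma$ be the covariance matrix of $D$. We first keep $g$ fixed and put
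$v=2\langle g,\Sigma g\rangle$ and $h=\sup|\langle g,\delta F\rangle|$. From
\eqref{eq:cosh} and $(2j)!\geq2\cdot12^{j-1}$ we get
\begin{equation*}
\log\E_Y e^{\pm\theta\langle g,Y\rangle}
\leq\frac{\theta^2v/2}{1-\theta^2h^2/12}\qquad\text{if }\theta^2h^2<12.
\end{equation*}
Let $k>0$ be real and $W=v+kh^2/6$. If $v>0$, the choice $\theta=\sqrt{2k/W}$
is admissible and makes the right-hand side equal to $k$. Since
$|y|^{2k}\leq(\frac{2k}{e\theta})^{2k}e^{\theta|y|}$, it follows that
\begin{equation*}
\E_Y|\langle g,Y\rangle|^{2k}\leq2(2k/e)^kW^k .
\end{equation*}
For $v=0$ this is trivial. The absolute moment of order $2k$ of a standard
normal variable is $2^k\Gamma(k+\frac12)/\sqrt\pi\geq(2k/e)^k$. Averaging over
$g$ thus gives $\E|Y|^{2k}\leq2\E W^k$. We choose $k=sx$ with $s,x>0$ and use
$(W/x)^k\leq e^{k(W/x-1)}$ to obtain
\begin{equation*}
\Prob(|Y|^2\geq x)\leq2e^{-sx}\,\E e^{sv+s^2xh^2/6}
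\leq2e^{-sx}\big(\E e^{2sv}\big)^{\frac12}\big(\E e^{s^2xh^2/3}\big)^{\frac12}.
\end{equation*}
As functions of $g$, $v$ and $h^2$ satisfy the hypothesis of
Lemma~\ref{lem:herbst} with $a=4\lambda$ and $a=2b^2$. Their means are $2m$ and
$w^2$. Take
\begin{equation*}
\sqrt x=\sqrt{2m}+10r,\qquad s=\frac u{2r\sqrt x}.
\end{equation*}
Then $8s\lambda\leq\frac12$, $s^2xb^2\leq\frac14$, and $x-2m\geq10r\sqrt x$.
Hence
\begin{equation}\label{eq:symm}
\Prob(|Y|^2\geq x)\leq2e^{-s(x-2m)+16s^2x(\lambda+w^2)}\leq2e^{-5u+4u}=2e^{-u}.
\end{equation}

It remains to remove $D'$. Condition on $D$ and suppose that
$|D|>\sqrt m+23r$. By \eqref{eq:lower} and Chebyshev's inequality, with
probability at least $\frac12$ we have both $|D'|>\sqrt m-4r$ and
$|\langle D,D'\rangle|\leq2r|D|$. In that case
\begin{equation*}
|Y|^2\geq|D|(|D|-4r)+m-8r\sqrt m\geq(\sqrt m+19r)^2+m-8r\sqrt m\geq x .
\end{equation*}
So \eqref{eq:symm} gives $\Prob(|D|>\sqrt m+23r)\leq4e^{-u}$. Together with
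\eqref{eq:lower} this proves the theorem.
\end{proof}

\section{Hyperuniformity on the Sphere}\label{sec:hyper}

From now on $N$ runs through an infinite set of integers $N\geq3$, and $\X_N$
is a projection process of $N$ points with kernel $K_N$. We always assume
\emph{constant intensity}, that is, $K_N(\x,\x)=N$ for all $\x$. The process is
\emph{isotropic} if $|K_N(\x,\y)|$ depends only on $\dist(\x,\y)$. For each $N$
let $X_N$ be a sample of $\X_N$. The joint law of the samples for different $N$
is arbitrary, unless we say that they are independent. By $C(\x,\phi)$ we
denote the open cap with centre $\x$ and geodesic radius
$\phi\in(0,\frac\pi2]$; its measure is $\sigma(C(\phi))\asymp\phi^d$.

\begin{definition}[Number variance]
The number variance of the sample and the mean number variance are
\begin{gather*}
V_N(\phi)=\int_{\Sph^d}\big(\#(X_N\cap C(\x,\phi))-N\sigma(C(\phi))\big)^2\,
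\dd\sigma(\x),\\
\Vm_N(\phi)=\E V_N(\phi).
\end{gather*}
\end{definition}

\begin{definition}[Hyperuniformity, \cite{BGK,BGKZ}]
The sequence $(X_N)$ is hyperuniform
\begin{itemize}
\item \textbf{for large caps} if $V_N(\phi)=o(N)$ for every
$\phi\in(0,\frac\pi2)$;
\item \textbf{for small caps} if $V_N(\phi_N)=o(N\phi_N^d)$ whenever
$\phi_N\to0$ and $N^{1/d}\phi_N\to\infty$;
\item \textbf{at threshold order} if
$\limsup_NV_N(tN^{-1/d})=\mathcal O(t^{d-1})$ as $t\to\infty$, with a constant
that may depend on the sequence.
\end{itemize}
If the corresponding condition holds for $\Vm_N$, we say that $(\X_N)$ is
hyperuniform \emph{in the mean}.
\end{definition}

Thus almost sure hyperuniformity asks for a single event of probability one
which serves all radii and all sequences of radii.

Our conditions involve two characteristics of the kernel. The first is the
random distance $\Theta_N=\dist(\x,\y)$ of a pair drawn from the probability
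density $|K_N(\x,\y)|^2/N$. The second is
\begin{equation*}
p_N(\phi)=\phi^{d-2}\sup_{\x}\frac1N\int_{\Sph^d}
\min(\dist(\x,\y),\phi)^2\,|K_N(\x,\y)|^2\,\dd\sigma(\y).
\end{equation*}
This is a non-decreasing function of $\phi$, and
\begin{equation}\label{eq:p}
\phi^{d-2}\,\E\min(\Theta_N,\phi)^2\leq p_N(\phi)\leq\phi^d,
\end{equation}
with equality on the left for isotropic processes. We abbreviate
\begin{equation*}
I_N=[N^{-1/d},\tfrac\pi2],\qquad t=N^{1/d}\phi .
\end{equation*}

\section{Intersection Volume of Spherical Caps}\label{sec:caps}

For $\dist(\x,\y)=\theta$ let
$\omega_\phi(\theta)=\sigma(C(\x,\phi)\setminus C(\y,\phi))$. The formula for
this volume in \cite[Section~4]{BGKZ} can be written as
\begin{equation*}
\omega_\phi(\theta)=\frac{(\sin\phi)^{d-1}}\pi\int_0^{\theta/2}
\big(1-\cot^2\phi\,\tan^2v\big)_+^{\frac{d-1}2}\,\dd v .
\end{equation*}
Since $\cot\phi\tan v\leq v/\phi$ for $v<\phi$, it gives
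\begin{equation}\label{eq:omega}
\omega_\phi'(\theta)\asymp\phi^{d-1},\qquad
\omega_\phi(\theta)=\frac{\theta(\sin\phi)^{d-1}}{2\pi}
\Big(1+\mathcal O\Big(\frac{\theta^2}{\phi^2}\Big)\Big)
\qquad(\theta\leq\phi).
\end{equation}
As $\omega_\phi$ is non-decreasing and at most $\sigma(C(\phi))$, we have
$\omega_\phi(\theta)\asymp\phi^{d-1}\min(\theta,\phi)$ on $[0,\pi]$.
Integrating \eqref{eq:var} over the centre of the cap, we find
\begin{equation}\label{eq:mean}
\Vm_N(\phi)=N\,\E\,\omega_\phi(\Theta_N)
\asymp t^{d-1}\,\E\min(N^{1/d}\Theta_N,t).
\end{equation}
The bound $|K_N|\leq N$ implies $\Prob(\Theta_N\leq\theta)\lesssim N\theta^d$.
Hence
\begin{equation}\label{eq:trivial}
t^{d-1}\lesssim\Vm_N(\phi)\lesssim t^d\qquad(\phi\in I_N).
\end{equation}

Let $Y_{\ell,k}$, $1\leq k\leq Z(d,\ell)$, be a real orthonormal basis of the
spherical harmonics of degree $\ell\geq1$; here $Z(d,\ell)\asymp\ell^{d-1}$.
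Let $P_\ell^{(d)}$ be the Legendre polynomial of $\Sph^d$ with
$P_\ell^{(d)}(1)=1$. It is bounded by $1$ on $[-1,1]$, so Markov's inequality
for polynomials gives
\begin{equation}\label{eq:markov}
0\leq1-P_\ell^{(d)}(\cos\theta)\leq\min\big(2,\ell^2(1-\cos\theta)\big).
\end{equation}
The Laplace coefficients of a cap are (see \cite[Section~4]{BGKZ})
\begin{equation*}
a_\ell(\phi)=\frac{\gamma_d}d(\sin\phi)^dP_{\ell-1}^{(d+2)}(\cos\phi),\qquad
\gamma_d=\frac{\Gamma(d)}{2^{d-1}\Gamma(d/2)^2}.
\end{equation*}
The standard bound for Jacobi polynomials \cite[Theorem~7.32.2]{Sz} yields
\begin{equation}\label{eq:beta}
|a_\ell(\phi)|\lesssim\beta_\ell(\phi)
:=\phi^d\min\big(1,(\ell\phi)^{-\frac{d+1}2}\big).
\end{equation}
For a real sequence $c=(c_\ell)_{\ell\geq1}$ we define
\begin{equation*}
Q(c)=\sum_{\ell,k}c_\ell^2\,X_N(Y_{\ell,k})^2,\qquad
\lambda(c)=\sup_e\Var X_N\Big(\sum_{\ell,k}c_\ell e_{\ell,k}Y_{\ell,k}\Big),
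\end{equation*}
where $e$ runs through the finitely supported unit vectors. The variables
$X_N(Y_{\ell,k})$ are centred, and $V_N(\phi)=Q(a(\phi))$ by Parseval's
identity.

\begin{lemma}\label{lem:Q}
Suppose that $|c_\ell|\lesssim\beta_\ell(\phi)$ for all $\ell$. Then
\begin{equation}\label{eq:lambda}
\E Q(c)\lesssim\Vm_N(\phi),\qquad\lambda(c)\lesssim N\phi^dp_N(\phi).
\end{equation}
For every $u\geq1$, with probability at least $1-5e^{-u}$,
\begin{equation}\label{eq:Q}
\big|\sqrt{Q(c)}-\sqrt{\E Q(c)}\big|
\lesssim\sqrt{u\lambda(c)}+\phi^{\frac d2}\Big(u+\log\frac2\phi\Big).
\end{equation}
\end{lemma}

\begin{proof}
By monotone convergence and Fatou's lemma we may assume that $c$ has finite
support. Let $F=(c_\ell Y_{\ell,k})_{\ell,k}$, so that
$Q(c)=|\widetilde X_N(F)|^2$. For $\dist(\x,\y)=\theta$, the addition theorem
and \eqref{eq:markov} give
\begin{equation}\label{eq:increment}
|\delta F(\x,\y)|^2
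\lesssim\sum_{\ell\geq1}\beta_\ell(\phi)^2\ell^{d-1}\min(1,\ell^2\theta^2)
\lesssim\phi^{d-1}\min(\theta,\phi).
\end{equation}
Indeed, the terms with $\ell\leq1/\phi$ contribute
$\mathcal O(\phi^d\min(1,\theta^2/\phi^2))$, and the others contribute
$\phi^{d-1}\sum_{\ell>1/\phi}\min(\ell^{-2},\theta^2)$. The bound for $\E Q(c)$
follows from \eqref{eq:var} and \eqref{eq:mean}.

In the notation of Theorem~\ref{thm:conc}, \eqref{eq:increment} shows
$b^2\lesssim\phi^d$. It also shows that for $0<\varepsilon\leq1$ the image of
$F$ is covered by $\mathcal O((\varepsilon^2\phi)^{-d})$ balls of radius
$\varepsilon\phi^{d/2}$. By Dudley's entropy bound \cite[Theorem~11.17]{LT},
the mean of $\sup\langle g,\delta F\rangle$ is
$\mathcal O(\phi^{d/2}\sqrt{\log(2/\phi)})$. Its variance is at most $b^2$ by
the Gaussian Poincar\'e inequality. Thus $w^2\lesssim\phi^d\log(2/\phi)$, and
Theorem~\ref{thm:conc} gives \eqref{eq:Q}.

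Finally, let $f=\langle e,F\rangle$ with $|e|=1$. As $\beta_\ell\leq\phi^d$ and
$\ell\beta_\ell\leq\phi^{d-1}$, we have $\|f\|_2\lesssim\phi^d$ and
$\|\nabla f\|_2\lesssim\phi^{d-1}$. Let $\mathcal M$ be the Hardy--Littlewood
maximal operator, which is bounded on $L^2$. We use the pointwise inequality
\cite[Theorem~3.2]{HK}
\begin{equation*}
|f(\x)-f(\y)|\lesssim\dist(\x,\y)
\big(\mathcal M|\nabla f|(\x)+\mathcal M|\nabla f|(\y)\big).
\end{equation*}
With $G=\mathcal M|\nabla f|+|f|/\phi$ it implies
\begin{equation*}
|\delta f(\x,\y)|\lesssim\min(\dist(\x,\y),\phi)\,\big(G(\x)+G(\y)\big),
\qquad\|G\|_2\lesssim\phi^{d-1}.
\end{equation*}
Now \eqref{eq:var} gives
$\Var X_N(f)\lesssim N\phi^{2-d}p_N(\phi)\|G\|_2^2\lesssim N\phi^dp_N(\phi)$.
\end{proof}

For isotropic processes a single linear statistic attains this order.

\begin{lemma}\label{lem:test}
If $\X_N$ is isotropic, then for each $\phi$ there is a function
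$f:\Sph^d\to[0,1]$ such that $V_N(\phi)\geq\widetilde X_N(f)^2$ and
$\Var X_N(f)\gtrsim N\phi^dp_N(\phi)$.
\end{lemma}

\begin{proof}
Let $f_\z(\x)=f_\x(\z)=\sigma(C(\x,\phi)\cap C(\z,\phi))$, and write
$\rho(\theta)=\|f_\x-f_\y\|_2$ for $\dist(\x,\y)=\theta$. If
$\theta\geq\phi/2$ and $\z\in C(\x,\phi/8)$, then by \eqref{eq:omega}
\begin{equation*}
f_\x(\z)-f_\y(\z)\geq\omega_\phi(3\phi/8)-\omega_\phi(\phi/8)\gtrsim\phi^d .
\end{equation*}
So $\rho(\theta)\gtrsim\phi^{3d/2}$ for these $\theta$. If $0<\theta<\phi/2$,
we choose an integer $n$ with $\phi/2\leq n\theta\leq\phi$ and use the triangle
inequality $\rho(n\theta)\leq n\rho(\theta)$. In both cases
$\rho(\theta)\gtrsim\phi^{3d/2-1}\min(\theta,\phi)$. Consequently
\begin{equation*}
\int_{\Sph^d}\Var X_N(f_\z)\,\dd\sigma(\z)=\frac N2\,\E\rho(\Theta_N)^2
\gtrsim N\phi^{2d}p_N(\phi).
\end{equation*}
For a suitable $\z$, the function $f=f_\z/\sqrt{\sigma(C(\phi))}$ therefore has
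the required variance. Moreover, $\widetilde X_N(f_\z)$ is the integral of
$\#(X_N\cap C(\x,\phi))-N\sigma(C(\phi))$ over $\x\in C(\z,\phi)$. The
Cauchy--Schwarz inequality gives $\widetilde X_N(f)^2\leq V_N(\phi)$.
\end{proof}

\section{Criteria for Hyperuniformity}\label{sec:criteria}

We first compare the number variance of a sample with its mean.

\begin{theorem}\label{thm:uniform}
Let $\X_N$ be any projection process of constant intensity on $\Sph^d$. With
probability at least $1-10N^{-2}$, simultaneously for all $\phi\in I_N$,
\begin{equation}\label{eq:uniform}
\Big|\sqrt{V_N(\phi)}-\sqrt{\Vm_N(\phi)}\Big|
\lesssim\phi^{\frac d2}\Big(\sqrt{Np_N(\phi)\log N}+\log N\Big).
\end{equation}
In particular, almost surely this holds for all large $N$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:Q} with $c=a(\phi)$ and $u=5\log N$ to the points
$\phi=N^{-1/d}+jN^{-3}$ of $I_N$, of which there are at most $2N^3$. By the
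triangle inequality in $L^2$, both $\sqrt{V_N}$ and $\sqrt{\Vm_N}$ change by
$\mathcal O(N|\phi-\phi'|^{1/2})$ between $\phi'$ and $\phi$. Passing from
$\phi$ to the nearest grid point below it thus costs
$\mathcal O(N^{-1/2})=\mathcal O(\phi^{d/2})$. Since the right-hand side of
\eqref{eq:uniform} increases with $\phi$, the first claim follows. The second
is a consequence of the Borel--Cantelli lemma.
\end{proof}

Hyperuniformity in the mean can be read off from the law of $\Theta_N$.

\begin{lemma}\label{lem:mean}
The sequence $(\X_N)$ is hyperuniform in the mean for large caps if and only if
$\Theta_N\to0$ in probability; for small caps if and only if
$(N^{1/d}\Theta_N)$ is tight; and at threshold order if and only if
\begin{equation}\label{eq:threshold}
\sup_{t\geq1}\,\limsup_{N\to\infty}\E\min(N^{1/d}\Theta_N,t)<\infty .
\end{equation}
\end{lemma}

\begin{proof}
Everything except the necessity of tightness is immediate from
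\eqref{eq:mean}. If tightness fails, there are $t_N\to\infty$ with
$\limsup_N\Prob(N^{1/d}\Theta_N\geq t_N)>0$. Decreasing $t_N$, we may assume
$t_N\leq\log N$. Then $\phi_N=t_NN^{-1/d}$ is admissible, and
$\Vm_N(\phi_N)\neq o(N\phi_N^d)$ by \eqref{eq:mean}.
\end{proof}

For the samples we need in addition the series
\begin{equation*}
S(\varepsilon,\phi)=\sum_N\exp\Big(-\frac\varepsilon{p_N(\phi)}\Big).
\end{equation*}

\begin{theorem}\label{thm:criteria}
Let $(\X_N)$ be projection processes of constant intensity on $\Sph^d$. The
sequence of samples $(X_N)$ is almost surely hyperuniform
\begin{enumerate}
\item[(i)] for large caps, if $S(\varepsilon,\frac\pi2)<\infty$ for every
$\varepsilon>0$;
\item[(ii)] for small caps, if $(N^{1/d}\Theta_N)$ is tight and for every
$\varepsilon>0$ there is a $\phi\in(0,\frac\pi2]$ with
$S(\varepsilon,\phi)<\infty$;
\item[(iii)] at threshold order, if \eqref{eq:threshold} holds.
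\end{enumerate}
Conversely, let the processes be isotropic and the samples independent. If one
of the three conditions fails, then almost surely $(X_N)$ is not hyperuniform
in that regime. For {\rm(iii)} the converse needs neither isotropy nor
independence.
\end{theorem}

\begin{proof}
Inserting $p_N(\phi)\leq\phi^d$ into \eqref{eq:uniform}, we see that almost
surely, for large $N$,
\begin{equation}\label{eq:micro}
\Big|\sqrt{V_N(\phi)}-\sqrt{\Vm_N(\phi)}\Big|\lesssim t^dN^{-\frac12}\log N
\qquad(\phi\in I_N).
\end{equation}
Hence $V_N(tN^{-1/d})$ and $\Vm_N(tN^{-1/d})$ have the same upper limit for
every $t\geq1$. With Lemma~\ref{lem:mean} this proves (iii) and its converse.

Now suppose that $S(\varepsilon,\phi_0)<\infty$. We claim that almost surely,
for large $N$,
\begin{equation}\label{eq:claim1}
V_N(\phi)\lesssim\Vm_N(\phi)+\varepsilon N\phi^d
\qquad(N^{-1/d}\leq\phi\leq\phi_0).
\end{equation}
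Consider the $\mathcal O(\log N)$ radii $\phi_j=2^{-j}\phi_0$, $j\geq0$, which
lie in $I_N$, and put $u_j=\min(2\varepsilon/p_N(\phi_j),3\log N)$. Since
$p_N(\phi_0)\to0$, all $u_j$ are at least $1$ for large $N$. From
$2/p_N(\phi_j)\geq1/p_N(\phi_0)+\phi_j^{-d}$ we get
\begin{equation*}
\sum_je^{-u_j}\leq e^{-\varepsilon/p_N(\phi_0)}
\sum_{j\geq0}e^{-\varepsilon\phi_j^{-d}}+\mathcal O(N^{-3}\log N),
\end{equation*}
which is summable over $N$. By Lemma~\ref{lem:Q} and the Borel--Cantelli lemma,
almost surely for large $N$ and all these $j$,
\begin{equation*}
Q(\beta(\phi_j))\lesssim\Vm_N(\phi_j)+\varepsilon N\phi_j^d+\phi_j^d\log^2N .
\end{equation*}
For $\phi_j/2<\phi\leq\phi_j$ we have $V_N(\phi)\lesssim Q(\beta(\phi_j))$ by
\eqref{eq:beta}, and $\Vm_N(\phi_j)\asymp\Vm_N(\phi)$ by \eqref{eq:mean}. This
proves \eqref{eq:claim1}.

The condition in (i) implies $p_N(\frac\pi2)\to0$, and so $\Theta_N\to0$ in
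probability by \eqref{eq:p}. Thus in both (i) and (ii) Lemma~\ref{lem:mean}
gives hyperuniformity in the mean. Applying \eqref{eq:claim1} with
$\varepsilon=1,\frac12,\frac13,\dots$ proves (i) and (ii).

For the converse statements, assume isotropy and independence, and suppose that
$S(\varepsilon,\phi)=\infty$. We claim that almost surely
\begin{equation}\label{eq:claim2}
V_N(\phi)\gtrsim\varepsilon N\phi^d\qquad\text{for infinitely many }N.
\end{equation}
The series still diverges when restricted to those $N$ for which
$\varepsilon/p_N(\phi)\leq2\log N$. For such $N$ take $f$ from
Lemma~\ref{lem:test}, and put $v=\Var X_N(f)$ and
$u=23+\varepsilon/p_N(\phi)$. Then $v\gtrsim\varepsilon\phi^dN/\log N$, so
$u\leq v/4$ for large $N$. By \eqref{eq:PZ} we have
$V_N(\phi)\geq uv/256\gtrsim\varepsilon N\phi^d$ with probability at least
$\frac14e^{-u}$. The second Borel--Cantelli lemma gives \eqref{eq:claim2}.

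If the condition in (i) fails, then $S(\varepsilon,1)=\infty$ for some
$\varepsilon>0$, because $p_N(1)\asymp p_N(\frac\pi2)$. So \eqref{eq:claim2}
excludes hyperuniformity for large caps.

If $(N^{1/d}\Theta_N)$ is not tight, we use the radii from the proof of
Lemma~\ref{lem:mean}. They satisfy $t_N\leq\log N$, so
$V_N(\phi_N)\neq o(N\phi_N^d)$ by \eqref{eq:micro}. Finally, suppose that for
some $\varepsilon>0$ we have $S(\varepsilon,\phi)=\infty$ for all $\phi$. By
\eqref{eq:claim2} there are almost surely $N_1<N_2<\cdots$ with
$N_k\geq k^{2d}$ and $V_{N_k}(1/k)\gtrsim\varepsilon N_kk^{-d}$. The sequence
with $\phi_{N_k}=1/k$, and $\phi_N=N^{-1/(2d)}$ for all other $N$, violates
hyperuniformity for small caps.
\end{proof}

\begin{remark}
All series $S(\varepsilon,\phi)$ converge if $p_N(\frac\pi2)=o(1/\log N)$. In
that case almost sure hyperuniformity and hyperuniformity in the mean are
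equivalent in each regime. An example in Section~\ref{sec:harmonic} shows that
they are not equivalent in general.
\end{remark}

For kernels of short range Theorem~\ref{thm:uniform} takes a simple form.

\begin{lemma}\label{lem:short}
Suppose that for all $N$ and $\x$
\begin{equation}\label{eq:short}
\frac1N\int_{\Sph^d}\dist(\x,\y)^2|K_N(\x,\y)|^2\,\dd\sigma(\y)\leq BN^{-2/d}.
\end{equation}
Then $\Vm_N(\phi)\asymp t^{d-1}$ on $I_N$. Almost surely, for all large $N$ and
all $\phi\in I_N$,
\begin{equation}\label{eq:ratio}
\Big|\frac{V_N(\phi)}{\Vm_N(\phi)}-1\Big|
\lesssim\sqrt{\frac{t^{d-1}}N}\,\log N\lesssim N^{-\frac1{2d}}\log N .
\end{equation}
The constants depend on $d$ and $B$. In particular, $(X_N)$ is almost surely
hyperuniform in all three regimes.
\end{lemma}

\begin{proof}
We have $N^{1/d}\E\Theta_N\leq\sqrt B$, so the order of $\Vm_N$ follows from
\eqref{eq:mean} and \eqref{eq:trivial}. Furthermore,
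$N\phi^dp_N(\phi)\leq Bt^{2d-2}/N$ and $\phi^d=t^d/N\leq t^{2d-2}/N$. Dividing
\eqref{eq:uniform} by $\sqrt{\Vm_N(\phi)}$ gives \eqref{eq:ratio}. Hence almost
surely $V_N(\phi)\lesssim t^{d-1}$ on $I_N$ for large $N$, which contains all
three kinds of hyperuniformity.
\end{proof}

\section{The Spherical Ensemble}\label{sec:spherical}

The spherical ensemble is the projection process on $\Sph^2$ formed by the
stereographic images of the generalised eigenvalues of two independent complex
Gaussian $N\times N$ matrices. At distance $\theta$ its kernel satisfies
$|K_N|^2=N^2(\cos\frac\theta2)^{2N-2}$; see \cite[Section~5]{BGKZ}. Therefore
\begin{equation}\label{eq:sphtail}
\Prob(\Theta_N>\theta)=\big(\cos\tfrac\theta2\big)^{2N}\leq e^{-N\theta^2/4}.
\end{equation}
By \cite[Lemma~2]{BGKZ}, which refines a result of \cite{AZ}, the mean is
$\Vm_N(\phi)=\frac{\sqrt N\sin\phi}{2\sqrt\pi}+\mathcal O(1/t)$.

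\begin{theorem}\label{thm:spherical}
The samples of the spherical ensemble are almost surely hyperuniform in all
three regimes and satisfy \eqref{eq:ratio} with $d=2$. In particular, almost
surely, for all large $N$ and all $\phi\in I_N$,
\begin{equation*}
V_N(\phi)=\frac{\sqrt N\sin\phi}{2\sqrt\pi}
\Big(1+\mathcal O\Big(\frac1{N\phi^2}+\frac{\sqrt\phi\,\log N}{N^{1/4}}\Big)\Big).
\end{equation*}
\end{theorem}

\begin{proof}
By \eqref{eq:sphtail} we have $\E\Theta_N^2\leq4/N$. The process is isotropic,
so \eqref{eq:short} holds with $B=4$, and Lemma~\ref{lem:short} applies.
\end{proof}

\section{The Harmonic Ensemble}\label{sec:harmonic}

The harmonic ensemble \cite{BMO} is the projection process of the spherical
harmonics of degree at most $L$, for $L=2,3,\dots$. It has
$N=\frac2{d!}L^d(1+\mathcal O(1/L))$ points. At distance $\theta$ its kernel is
\begin{equation*}
K_N=N\binom{L+d/2}L^{-1}\mathcal P_L^{(\frac d2,\frac d2-1)}(\cos\theta),
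\end{equation*}
where $\mathcal P_L^{(\alpha,\beta)}$ is the Jacobi polynomial. Let
$k_L(\theta)=\gamma_dK_N^2(\sin\theta)^{d-1}$, which is $N$ times the density
of $\Theta_N$, and put
\begin{equation*}
n_L=\frac{L^{d-1}}{(d-1)!},\qquad
\alpha_L(\theta)=\Big(L+\frac d2\Big)\theta-\frac{(d+1)\pi}4 .
\end{equation*}
For $\frac1L\leq\theta\leq\pi-\frac1L$ we have \cite[Theorem~8.21.13]{Sz}
\begin{equation*}
\mathcal P_L^{(\frac d2,\frac d2-1)}(\cos\theta)
=\frac{\cos\alpha_L(\theta)+\mathcal O((L\sin\theta)^{-1})}
{\sqrt{\pi L}\,(\sin\frac\theta2)^{\frac{d+1}2}(\cos\frac\theta2)^{\frac{d-1}2}} .
\end{equation*}
The factor in front of the polynomial in $K_N$ is
$\frac{\Gamma(d/2)}{\Gamma(d)}L^{d/2}(1+\mathcal O(1/L))$. In this range we
therefore get
\begin{equation}\label{eq:kL}
k_L(\theta)=\frac{n_L}{\pi\sin^2\frac\theta2}
\Big(\cos^2\alpha_L(\theta)+\mathcal O\Big(\frac1{L\sin\theta}\Big)\Big).
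\end{equation}
For $\theta<\frac1L$ we use $|K_N|\leq N$. For $\theta>\pi-\frac1L$ the
polynomial is $\mathcal O(L^{d/2-1})$ by \cite[Theorem~7.32.2]{Sz}. Altogether,
\begin{equation}\label{eq:kLbound}
k_L(\theta)\lesssim L^{d-1}\theta^{-2}\qquad(0<\theta<\pi).
\end{equation}

For fixed $\phi$, the leading term in \eqref{eq:harmmean} below is known from
\cite{LMO}; see also \cite{BMO,BGKZ}. We need it uniformly in $\phi$.

\begin{theorem}\label{thm:harmonic}
For the harmonic ensemble and $\phi\in I_N$,
\begin{equation}\label{eq:harmmean}
\Vm_N(\phi)=\frac{n_L(\sin\phi)^{d-1}}{\pi^2}\big(\log(L\phi)+\mathcal O(1)\big).
\end{equation}
Almost surely, for all large $L$ and all $\phi\in I_N$,
\begin{equation}\label{eq:harmratio}
\Big|\frac{V_N(\phi)}{\Vm_N(\phi)}-1\Big|
\lesssim\phi^{\frac d2}+N^{-\frac14}\log N .
\end{equation}
Hence the samples are almost surely hyperuniform for large and for small caps,
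but not at threshold order: for every $t\geq2$ the upper and lower limits of
$V_N(tN^{-1/d})$ have exact order $t^{d-1}\log t$.
\end{theorem}

\begin{proof}
If $L\phi\leq1$, then \eqref{eq:harmmean} follows from \eqref{eq:trivial}.
Otherwise we split $\Vm_N(\phi)=\int_0^\pi\omega_\phi k_L\,\dd\theta$ at $1/L$
and $\phi$. The first part is $\mathcal O(\phi^{d-1}N/L)$. The last part is
$\mathcal O(\phi^dL^{d-1}/\phi)$ by \eqref{eq:kLbound}. Both are
$\mathcal O((L\phi)^{d-1})$. By \eqref{eq:omega} and \eqref{eq:kL} the middle
part equals
\begin{equation*}
\frac{n_L(\sin\phi)^{d-1}}{\pi^2}\int_{1/L}^\phi
\Big(1+\cos2\alpha_L(\theta)
+\mathcal O\Big(\frac1{L\theta}+\frac{\theta^2}{\phi^2}\Big)\Big)
\frac{\dd\theta}\theta .
\end{equation*}
The integral of the oscillating term is bounded, by partial integration. This
proves \eqref{eq:harmmean}. With \eqref{eq:trivial} we obtain
$\Vm_N(\phi)\asymp t^{d-1}\log2t$ on $I_N$.

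From \eqref{eq:kLbound} we get $Np_N(\phi)\lesssim t^{d-1}$. After division by
$\sqrt{\Vm_N(\phi)}$, the right-hand side of \eqref{eq:uniform} is thus at most
a constant times
\begin{equation*}
\sqrt{\frac{\phi^d\log N}{\log2t}}+\sqrt{\frac tN}\,\log N .
\end{equation*}
The first term is $\mathcal O(\phi^{d/2})$ if $t\geq N^{1/(2d)}$, and
$\mathcal O(N^{-1/4}\log N)$ otherwise. The second is
$\mathcal O(N^{-1/4}\log N)$. This gives \eqref{eq:harmratio}, from which the
remaining statements follow.
\end{proof}

For caps of fixed size the harmonics of low degree produce further
fluctuations. To describe them, put
\begin{equation*}
s_\ell=\frac1{2\pi}\int_0^\pi\frac{1-P_\ell^{(d)}(\cos\theta)}{\sin^2\frac\theta2}\,
\dd\theta,\qquad\mu_\ell=a_\ell(\phi)^2s_\ell .
\end{equation*}
By \eqref{eq:markov} and \eqref{eq:beta} we have $0<s_\ell\lesssim\ell$ and
$\mu_\ell\lesssim\ell^{-d}$. Also $s_1=1$ and $\mu_1>0$. The asymptotic
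normality of smooth linear statistics is well known \cite{So,LMO}. Limit laws
similar to \eqref{eq:law} occur for pair statistics of circular ensembles
\cite{ASS} and of spectral projection processes on spheres \cite{FGY}.

\begin{theorem}\label{thm:large}
Fix $\phi\in(0,\frac\pi2]$. For the harmonic ensemble,
\begin{equation}\label{eq:law}
\frac{V_N(\phi)-\Vm_N(\phi)}{n_L}\longrightarrow
\sum_{\ell\geq1}\mu_\ell\sum_{k=1}^{Z(d,\ell)}(g_{\ell,k}^2-1)
\end{equation}
in distribution, where the $g_{\ell,k}$ are independent standard normal
variables. Almost surely all limit points of $V_N(\phi)/\Vm_N(\phi)$ lie in
\begin{equation}\label{eq:interval}
\Big[1,\;1+\frac{2\pi^2}{(\sin\phi)^{d-1}}\max_{\ell\geq1}\mu_\ell\Big].
\end{equation}
If the samples for $L=2,3,\dots$ are independent, then almost surely every
point of this interval is a limit point.
\end{theorem}

\begin{proof}
In this proof the constants may depend on $\phi$. By \eqref{eq:var} and the
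Funk--Hecke formula the variables $X_N(Y_{\ell,k})$ are uncorrelated, with
variances
\begin{equation*}
v_{L,\ell}=\int_0^\pi\big(1-P_\ell^{(d)}(\cos\theta)\big)k_L(\theta)\,\dd\theta .
\end{equation*}
The bounds \eqref{eq:markov} and \eqref{eq:kLbound} give
$v_{L,\ell}\lesssim\ell n_L$. For fixed $\ell$ they also show that the
integrand divided by $n_L$ is uniformly bounded. Thus \eqref{eq:kL} and the
Riemann--Lebesgue lemma give $v_{L,\ell}/n_L\to s_\ell$.

For a set $J$ of degrees let $Q_J$ and $\lambda_J$ denote $Q(c)$ and
$\lambda(c)$, where $c$ is the restriction of $a(\phi)$ to $J$. Then
\begin{equation}\label{eq:blocks}
\lambda_J=\sup_{\ell\in J}a_\ell(\phi)^2v_{L,\ell}\lesssim n_L(\min J)^{-d},
\qquad\E Q_J\lesssim n_L\sum_{\ell\in J}\frac1\ell .
\end{equation}
We fix $M\geq1$ and write $V_N(\phi)=Q_{\leq M}+Q_{>M}$. Let $\xi_L$ be the
vector with the entries $X_N(Y_{\ell,k})/\sqrt{n_Ls_\ell}$, $\ell\leq M$, so
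that $Q_{\leq M}=n_L\sum_{\ell,k}\mu_\ell\,\xi_{L,\ell,k}^2$. For a fixed
vector $e$ and $\tau_L=o(\sqrt{n_L})$, \eqref{eq:tilt} gives
\begin{equation}\label{eq:mgf}
\log\E\exp\big(\tau_L\langle e,\xi_L\rangle\big)
=\tfrac12\tau_L^2\big(|e|^2+o(1)\big).
\end{equation}

With $\tau_L=1$ we see that $\xi_L$ is asymptotically standard normal. Hence
$(Q_{\leq M}-\E Q_{\leq M})/n_L$ tends in distribution to the $M$th partial sum
of the series in \eqref{eq:law}. That series converges in $L^2$, because
$\mu_\ell^2Z(d,\ell)\lesssim\ell^{-d-1}$. To treat $Q_{>M}$, we integrate the
tail bound \eqref{eq:Q} and obtain
$\E(\sqrt{Q_J}-\sqrt{\E Q_J})^2\lesssim\lambda_J+1$. By the Cauchy--Schwarz
inequality,
\begin{equation*}
\E|Q_J-\E Q_J|\lesssim\sqrt{(\lambda_J+1)\,\E Q_J}.
\end{equation*}
We apply this to the blocks $(2^jM,2^{j+1}M]$ with $j\geq0$ and $2^jM\leq L$,
using \eqref{eq:blocks}. We also apply it to the set of all higher degrees, for
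which $\lambda_J\lesssim1$ and $\E Q_J\leq\Vm_N(\phi)\lesssim n_L\log L$.
Summation gives
\begin{equation*}
n_L^{-1}\,\E|Q_{>M}-\E Q_{>M}|\lesssim M^{-\frac d2}+n_L^{-\frac12}\log L .
\end{equation*}
Letting first $L\to\infty$ and then $M\to\infty$ proves \eqref{eq:law}.

Next we take $\tau_L=\sqrt{\log L}$ in \eqref{eq:mgf}. By the G\"artner--Ellis
theorem \cite[Theorem~2.3.6]{DZ}, $\xi_L/\sqrt{\log L}$ satisfies the large
deviation principle with speed $\log L$ and rate $|y|^2/2$. For $R>\sqrt2$ the
probabilities that this vector has norm at least $R$ are therefore summable
over $L$. The probabilities that it lies in a given open set meeting
$\{|y|<\sqrt2\}$ are not summable. By the Borel--Cantelli lemmas, it is almost
surely bounded, its limit points lie in the closed ball of radius $\sqrt2$, and
they fill this ball if the samples are independent. Accordingly, the limit
points of $Q_{\leq M}/(n_L\log L)$ lie in, respectively fill, the interval
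$[0,2\max_{\ell\leq M}\mu_\ell]$.

By \eqref{eq:harmmean} and \eqref{eq:blocks},
$\E Q_{>M}\sim\pi^{-2}(\sin\phi)^{d-1}n_L\log L$. So \eqref{eq:Q} with
$u=2\log L$ shows that almost surely
\begin{equation*}
\limsup_{L\to\infty}\Big|\frac{Q_{>M}}{n_L\log L}
-\frac{(\sin\phi)^{d-1}}{\pi^2}\Big|\lesssim M^{-\frac d2}.
\end{equation*}
Since $M$ is arbitrary and a set of limit points is closed, the statements on
\eqref{eq:interval} follow.
\end{proof}

\begin{remark}
For $\phi=\frac\pi2$ we have $a_\ell=0$ for even $\ell$, and
$|a_{2j+1}|/a_1=(\frac12)_j/(1+\frac d2)_j\leq\frac1{2j+1}$. Since
$s_\ell\leq\ell^2$ by \eqref{eq:markov}, the maximum in \eqref{eq:interval} is
$\mu_1=(\gamma_d/d)^2$. On $\Sph^2$ the interval is thus
$[1,1+\frac{\pi^2}8]$.
\end{remark}

\subsection*{Hyperuniformity in the Mean Is Not Enough}

For $L\geq3$, add to the harmonics of degree at most $L$ those of the degrees
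$L+2j$ with $1\leq j\leq L/\log L$. The resulting process is isotropic. Its
number of points $N\asymp L^d$ increases strictly with $L$, and the added space
has dimension $N'\asymp N/\log L$. The kernel is the sum of the harmonic kernel
and a kernel of squared $L^2$ norm $N'$. So \eqref{eq:kLbound} gives
\begin{equation*}
\Prob(\Theta_N>\theta)\lesssim\frac1{L\theta}+\frac1{\log L}.
\end{equation*}
By Lemma~\ref{lem:mean} the process is hyperuniform in the mean for large and
small caps.

Multiplication by a coordinate $x_i$ maps harmonics of degree $\ell$ into the
degrees $\ell\pm1$. Hence $Px_iY=0$ for every $Y$ in the added space. Since
$\sum_ix_i^2=1$, formula \eqref{eq:var} yields
\begin{equation*}
\frac N2\,\E\Theta_N^2\geq\sum_{i=1}^{d+1}\Var X_N(x_i)
=\sum_{i=1}^{d+1}\|(1-P)x_iP\|_{\mathrm{HS}}^2\geq N' .
\end{equation*}
Thus $p_N(\frac\pi2)\gtrsim1/\log L$, and $S(\varepsilon,\frac\pi2)=\infty$ for
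small $\varepsilon$. By Theorem~\ref{thm:criteria}, independent samples of this
process are almost surely not hyperuniform for large caps.

\section{Jittered Sampling}\label{sec:jittered}

For each $N$ let $A_1,\dots,A_N$ be a partition of $\Sph^d$ into measurable
sets of measure $1/N$ and geodesic diameter at most $RN^{-1/d}$, with $R$
independent of $N$. Jittered sampling draws one uniform point from each set,
independently. As observed in \cite[Section~7]{BGKZ}, this is the projection
process whose kernel equals $N$ if $\x$ and $\y$ lie in the same set, and $0$
otherwise. It has constant intensity.

\begin{theorem}\label{thm:jittered}
Jittered samples are almost surely hyperuniform in all three regimes. More
precisely, almost surely, for all large $N$ and all $\phi\in I_N$,
\begin{equation*}
V_N(\phi)=\Vm_N(\phi)\big(1+\mathcal O(N^{-\frac1{2d}}\log N)\big)
\asymp\big(N^{\frac1d}\phi\big)^{d-1},
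\end{equation*}
with constants depending on $d$ and $R$.
\end{theorem}

\begin{proof}
The kernel vanishes for $\dist(\x,\y)>RN^{-1/d}$. Hence \eqref{eq:short} holds
with $B=R^2$. Lemma~\ref{lem:short}, which does not require isotropy, gives the
result.
\end{proof}

\end{document}
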